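\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand\thesection{\Roman{section}}

\begin{document}

\title{\bf Optimal Bailouts under Stigma:\\ A Short Proof and an Exception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Che, Choe and Rhee study bailouts in a partially frozen two-period lemons market with log-concave types. Their main theorem says that the government needs at most one purchase offer, and that short-lived stimulation and the take-up of several transparent offers are strictly suboptimal. We give a short, self-contained proof. It allows any menu and any disclosure rule, but excludes equilibria in which some firms sell only in the second period while second-period buyers lose money on bailout recipients. No equilibrium of a transparent or secret policy is excluded. The original statement makes no such exception, and we show by example that it is false in that generality.
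\end{abstract}

\noindent A government that buys distressed assets can reopen a market closed by adverse selection (Philippon and Skreta (2012), Tirole (2012)). It also creates a record of who sold to it, and later buyers may hold that record against the sellers. Che, Choe and Rhee (2024), henceforth CCR, analyze this stigma in a two-period model. Their analysis culminates in a description of the optimal policy, their Theorem 5.\footnote{Numbering and comments refer to the arXiv text, 2006.05640. We have not seen the journal text or the online appendix.} If public funds are expensive, the government should stay out. Otherwise it should post one price, either in secret or openly with an equilibrium in which good firms refuse the offer and sell later.

This paper gives a simpler proof of that theorem. CCR's proof draws on case analyses of two kinds of equilibria, an envelope formula, two lemmas on budget surpluses, a separate five-step argument for menus, and an existence result in an online appendix. Ours is organized around one function, the loss $L(z)$ from buying out all types below $z$ at the lowest price they all accept. Its positive zero is the laissez-faire cutoff $\theta_0$.

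The argument has three parts. First, under any policy, firms behave as if they faced two posted prices, with cutoffs $x\le y$, and the public deficit is $L(x)+L(y)$. Second, a firm can always skip a private sale. Adding up the resulting inequalities gives $L(x)\le0$, so $x\le\theta_0$, and equality forces all recipients to take the same offer. This settles the question of menus and leaves a maximization in one variable. Third, $L$ is convex above $\theta_0$, which supplies the transparent equilibrium that attains the maximum.

One qualification is needed. CCR state their theorem for arbitrary disclosure rules. \emph{We do not prove that statement, because it is false.} In their own uniform example, a government that publishes one program and hides another beats the claimed optimum (Proposition \ref{prop:ex}). The equilibrium is \emph{cross-subsidized}: some firms sell only in the second period, and second-period buyers lose money on the recipients as a group. We prove all four parts of the theorem for the class of equilibria that are not cross-subsidized. This class contains every equilibrium of every transparent or secret menu.

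Section \ref{sec:model} sets out the model and Section \ref{sec:prelim} the three lemmas. Section \ref{sec:stigma} treats a single transparent offer. Section \ref{sec:opt} contains the main theorem and the counterexample. Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:conc} concludes. Proofs are in the Appendix, and none relies on a result of CCR.

\section{Model}\label{sec:model}

The model is that of CCR. A unit mass of firms have private types $\theta\in[0,1]$ with distribution $F$. The density $f$ is log-concave and positive on $(0,1)$. In each period $t=1,2$, a firm may sell one asset worth $\theta$ to fund a project with cost $I>0$ and net return $S>0$. A sale at price $p\ge I$ gives the firm a gain of $p+S-\theta$ and the buyer a profit of $\theta-p$. Offers below $I$ fund nothing and are disregarded. As in CCR, the market is partially frozen: some $\theta_0\in(0,1)$ satisfies
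\[
p_0:=\theta_0-S=\E[\theta\mid\theta\le\theta_0]\ge I .
\]

A \emph{policy} consists of a menu and a disclosure rule. The menu is a bounded set of prices, each at least $p_0$, at which the government buys in $t=1$ without rationing. The disclosure rule maps a firm's choice from the menu, or its refusal, to a possibly random signal. Second-period buyers see only this signal. In particular, they see neither private offers nor private sales from $t=1$. A policy is \emph{transparent} if the signal is the choice itself, and \emph{secret} if the signal is constant.

There is one private market in $t=1$, and one for each signal in $t=2$. An \emph{equilibrium} specifies a best offer, or no offer, in each market, together with firms' plans. Firms optimize and buyers break even in every market. Moreover, no buyer has an offer that a positive mass of firms strictly wish to accept and that at least breaks even. Like CCR, we consider outcomes in which each type sells a definite number $Q(\theta)\in\{0,1,2\}$ of units. This is no restriction when signals are deterministic. The two periods carry equal weight.\footnote{CCR also compute with equal weights. They use vanishing discounting to order the firms that sell once, with lower types selling earlier. Our necessary conditions do not need this order, and the equilibria we construct respect it.}

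We ignore null sets of firms, so ``some firms'' means a positive mass. A \emph{recipient} sells to the government, a \emph{market seller} sells privately in $t=1$, and a \emph{late seller} sells only in $t=2$. An equilibrium is \textbf{cross-subsidized} if there are late sellers and second-period buyers make a strict aggregate loss on recipients. This cannot happen when the signal reveals whether a firm is a recipient, whatever else it reveals. So it cannot happen under a transparent policy.

\section{Preliminary Analysis}\label{sec:prelim}

\subsection{The Loss from a Posted Price}

A lone buyer who offers $z-S$ to all firms attracts the types below $z$ and loses
\[
L(z):=\int_{\theta<z}(z-S-\theta)\,dF(\theta),\qquad z\ge0 .
\]
We allow $z>1$, where $F(z)=1$. Note that $L(0)=L(\theta_0)=0$. Write $h=F/f$.

\begin{lemma}\label{lem:L}
The function $h$ is strictly increasing on $(0,1)$, and $h(\theta_0)>S$. The loss $L$ is negative on $(0,\theta_0)$ and positive on $(\theta_0,\infty)$. It is convex on $[\theta_0,\infty)$, and strictly convex on $[\theta_0,1]$.
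\end{lemma}
\begin{proof}See Appendix \ref{app:L}.\end{proof}

\subsection{Two Cutoffs and a Ceiling}

A firm cares only about how many units it sells and how much it is paid. Two numbers therefore summarize any equilibrium.

\begin{lemma}\label{lem:two}
Every equilibrium has cutoffs $0\le x\le y$ such that type $\theta$ gains
\[
U(\theta)=(x-\theta)^++(y-\theta)^+ .
\]
Types below $x$ sell twice, for expected revenue $(x-S)+(y-S)$. Types in $(x,y)$ sell once, for $y-S$, and higher types do not sell. No plan with exactly one sale yields expected revenue above $y-S$. The government's deficit is $L(x)+L(y)$.
\end{lemma}
\begin{proof}See Appendix \ref{app:two}.\end{proof}

The cutoffs correspond to CCR's $\hat\theta$ and $\theta_2$, except that we let them exceed one. The rent of the highest type is then $U(1)$ and needs no separate variable. The next lemma is the main step.

\begin{lemma}\label{lem:ceiling}
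In an equilibrium that is not cross-subsidized, $x\le\theta_0$. If $x=\theta_0$ in such an equilibrium, the government pays every recipient the same price, $y-S$.
\end{lemma}
\begin{proof}See Appendix \ref{app:ceiling}.\end{proof}

\subsection{Laissez-faire and Secret Bailouts}\label{sec:secret}

Under secrecy the periods are unrelated, and only the highest government offer $p_g$ matters. In either period, a private offer $p$ that beats all others loses $L(p+S)$. By Lemma \ref{lem:L}, it makes a profit if $p<p_0$, breaks even if $p=p_0$, and makes a loss if $p>p_0$. The best available price must therefore be $p_g$ in $t=1$ and $p_0$ in $t=2$. Conversely, these prices form an equilibrium when all first-period sales go to the government. Thus a secret bailout yields
\[
(x,y)=(\theta_0,\;p_g+S).
\]
The same reasoning gives $(x,y)=(\theta_0,\theta_0)$ without intervention. Neither outcome has late sellers, so neither is cross-subsidized.

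\section{A Transparent Bailout and Its Stigma}\label{sec:stigma}

Consider a single transparent offer $p_g>p_0$. Following CCR, we distinguish equilibria by whether there are late sellers.

\subsection{Short-lived Stimulation}

A \emph{short-lived stimulation equilibrium} (SSE) is an equilibrium without late sellers under an offer $p_g\in(p_0,1-S)$.

\begin{theorem}\label{thm:sse}
In every SSE:
\begin{description}
\item[(i)] $x<\theta_0<y=p_g+S$, and types in $(x,y)$ sell only to the government.
\item[(ii)] The types below $x$ include both recipients and market sellers. Their respective mean types satisfy $\bar\theta_g<\bar\theta_m<p_g$, and market sellers receive $\bar\theta_m$ in each period.
\item[(iii)] $p_g<2\theta_0-p_0$.
\end{description}
\end{theorem}
\begin{proof}See Appendix \ref{app:sse}.\end{proof}

This is CCR's Theorem 3. For part (iii) they also assume that $2\E[\theta\mid a<\theta<b]-\E[\theta\mid\theta\le a]$ increases in $a$. That assumption is not needed.

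\subsection{Delayed Stimulation}

A \emph{delayed stimulation equilibrium} (DSE) is an equilibrium with late sellers.

\begin{theorem}\label{thm:dse}
A single transparent offer $p_g\in(p_0,1-S]$ always admits a DSE. In every DSE under such an offer:
\begin{description}
\item[(i)] $x=\theta_0$ and $y=p_g+S$. Types in $(x,y)$ sell at $p_g$, either to the government or in $t=2$.
\item[(ii)] Some types below $\theta_0$ are recipients, and they receive $p_0$ in $t=2$. The others, if any, receive $p_0$ in $t=1$ and $p_g$ in $t=2$. Each group has mean type $p_0$.
\end{description}
\end{theorem}
\begin{proof}See Appendix \ref{app:dse}.\end{proof}

A DSE thus has the same cutoffs as a secret bailout at the same price. The characterization is CCR's Theorem 4, which asserts existence only for sufficiently high offers. The whole range matters below, because the optimal offer can be arbitrarily close to $p_0$.

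\section{Costly Public Funds and the Optimal Policy}\label{sec:opt}

Each dollar of deficit carries a deadweight loss $\lambda\ge0$, while a surplus brings no corresponding benefit. Welfare is the value of the assets, plus project returns, less the deadweight loss. By Lemma \ref{lem:two}, it equals
\begin{equation}\label{eq:W}
W=2\E[\theta]+S\,[F(x)+F(y)]-\lambda\,[L(x)+L(y)]^+ .
\end{equation}
Define\footnote{The threshold $\hat\lambda$ is the largest $\lambda$ with $(1+\lambda)S\ge\lambda h(\theta_0)$. CCR print the infimum of such $\lambda$, which is zero; the supremum is evidently intended.}
\[
\theta_2^*=\sup\{\theta\in(0,1):(1+\lambda)S\ge\lambda h(\theta)\},\qquad
y^*=\max\{\theta_0,\theta_2^*\},\qquad
\hat\lambda=\frac{S}{h(\theta_0)-S}.
\]

\begin{theorem}[Optimal bailout policy]\label{thm:main}
Consider all menus, all disclosure rules, and all of their equilibria that are not cross-subsidized. Within this class:
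\begin{description}
\item[(i)] Welfare is maximized by the cutoffs $(x,y)=(\theta_0,y^*)$, which leave the highest type no rent. Any outcome with a different $Q$ on a positive mass of types is strictly worse.
\item[(ii)] If $\lambda\ge\hat\lambda$, laissez-faire attains the optimum. If $\lambda<\hat\lambda$, the single offer $p_g=\theta_2^*-S$ attains it, in every equilibrium under secrecy and in every DSE under transparency. Equilibria of both kinds exist.
\item[(iii)] Every SSE is strictly suboptimal.
\item[(iv)] An equilibrium of a transparent menu is strictly suboptimal if positive masses of firms accept different offers, that is, if recipients are not almost all paid one price.
\end{description}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

The restriction on equilibria cannot be dropped. The next result uses CCR's numerical example.

\begin{proposition}\label{prop:ex}
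Let $F$ be uniform, $S=1/4$, $I=1/10$ and $\lambda=5/13$, so that $\theta_0=0.5$ and $y^*=0.9$. Suppose the government offers the prices $0.30$ and $0.65$, and names only the firms that accept $0.65$. There is an equilibrium with $(x,y)=(0.55,0.9)$. Its welfare exceeds the maximum in Theorem \ref{thm:main} by $3/416$.
\end{proposition}
\begin{proof}See Appendix \ref{app:ex}.\end{proof}

The hidden program moves the very worst firms out of the named pool and places them among the late sellers, where buyers recover the loss on them. The named firms then fetch more than $p_0$.

This contradicts Lemma 2(i) and Theorem 5(i) of CCR for unrestricted disclosure. The proof of that lemma takes second-period buyers to break even on the firms that sell twice. In fact they break even on those firms and the late sellers together.

\begin{remark}[Which policies are affected]
Suppose signals are deterministic, and call a program \emph{hidden} if it sends the same signal as refusal. Then cross-subsidy requires that some program be hidden and that the most generous one not be. If none is hidden, buyers break even on recipients. Suppose instead that the most generous one is hidden and that there are late sellers. Then $x<y$, and the refusal signal fetches $y-S$. The best first-period price, which is at least $p_0$, can be combined with that signal. It is therefore at most $x-S$, by Lemma \ref{lem:two}. Hence $y>\theta_0$, and every type below $y$ sells in $t=2$ for at least $y-S$. Second-period buyers lose at least $L(y)>0$, which is impossible.
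\end{remark}

\section{Related Literature}\label{sec:lit}

The market is that of Akerlof (1970). Philippon and Skreta (2012) and Tirole (2012) design interventions in its static version. The two-period model and the conclusions of Theorems \ref{thm:sse}--\ref{thm:main} are due to CCR, apart from the changes noted above; Che, Choe and Rhee (2018) is an earlier version of their work. We know of no other proof of the optimal policy theorem.

Several of our ingredients come from CCR. Lemma \ref{lem:ceiling} adds up buyers' profits in two ways. The first appears in the proof of their Lemma 2, and the second in Step 4 of the proof of their Theorem 5(iv). The buyer deviations that we use to characterize SSE and DSE are versions of those in their Claim 5 and in Steps 1 and 2 of the latter proof.

The savings come from the following changes. One lower bound, $x-S$, applies to every private sale by a firm that sells twice. It removes the need to track the best program in the menu and its limiting continuation price. The equality case of the resulting inequality replaces the five-step argument for menus and the case analysis for DSE. Capping the cost of funds at $\hat\lambda$ replaces their Lemmas 3 and 4 on budget surpluses. Finally, convexity of $L$ rules out all second-period deviations aimed at non-recipients at once.

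Lemma \ref{lem:two} is an elementary case of payoff equivalence (Myerson (1981)), and treating successive units as separate markets is standard in nonlinear pricing (Wilson (1993)). The monotonicity of $h$ is well known (Bagnoli and Bergstrom (2005)). The counterexample uses the familiar idea of pooling weak types with strong ones to support trade, as in Goldstein and Leitner (2018) and Di Giovan Paolo and Higueras (2025). In those papers the designer conditions on quality. Here the firms sort themselves through the menu.

\section{Conclusion}\label{sec:conc}

Without cross-subsidy, no bailout can induce more firms to sell twice than laissez-faire does. A single offer meets this ceiling, under secrecy or in a DSE, and leaves the government free to set the other cutoff. Short-lived stimulation falls strictly short of the ceiling, as does the take-up of several transparent offers. Selective disclosure can break through it. We have not determined the optimal policy when cross-subsidized equilibria are allowed.

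\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Akerlof, G. A. (1970). The market for ``lemons'': Quality uncertainty and the market mechanism. \emph{Quarterly Journal of Economics} 84, 488--500.

Bagnoli, M. and T. Bergstrom (2005). Log-concave probability and its applications. \emph{Economic Theory} 26, 445--469.

Che, Y.-K., C. Choe and K. Rhee (2018). Bailout stigma. Monash University, Department of Economics, Discussion Paper 10/18.

Che, Y.-K., C. Choe and K. Rhee (2024). Bailout stigma. \emph{Journal of Finance}, doi:10.1111/jofi.13386. arXiv:2006.05640.

Di Giovan Paolo, A. and J. Higueras (2025). Persuasion in lemons markets. arXiv:2510.01413.

Goldstein, I. and Y. Leitner (2018). Stress tests and information disclosure. \emph{Journal of Economic Theory} 177, 34--69.

Myerson, R. B. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.

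Philippon, T. and V. Skreta (2012). Optimal interventions in markets with adverse selection. \emph{American Economic Review} 102, 1--28.

Tirole, J. (2012). Overcoming adverse selection: How public intervention can restore market functioning. \emph{American Economic Review} 102, 29--59.

Wilson, R. (1993). \emph{Nonlinear Pricing}. Oxford University Press.

\endgroup

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\section*{Appendix: Proofs}

\section{Proof of Lemma \ref{lem:L}}\label{app:L}

Write $h(z)=\int_0^z f(z-s)/f(z)\,ds$. The integrand is positive and, by log-concavity, nondecreasing in $z$. So $h$ is strictly increasing. Next,
\[
L'=F-Sf=F\cdot(1-S/h)\ \text{ on }(0,1),\qquad L'=1\ \text{ on }(1,\infty).
\]
Since $L(0)=L(\theta_0)=0$, Rolle's theorem gives a point of $(0,\theta_0)$ where $h=S$. The function $L$ falls strictly before that point and rises strictly after it. This gives its signs, and also $h(\theta_0)>S$. On $[\theta_0,1)$, both factors of $L'$ are positive, strictly increasing and less than one. This gives the convexity claims. \qed

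\section{Proof of Lemma \ref{lem:two}}\label{app:two}

Let $R_k$ be the supremum of expected revenue over plans that sell exactly $k$ units, with $R_k=-\infty$ if there is none. It does not depend on the firm's type, and $R_0=0$. Then
\[
U(\theta)=\max_{k\in\{0,1,2\}}\{R_k+k(S-\theta)\}.
\]
On $[0,\infty)$ the right side is convex, piecewise linear with slopes in $\{-2,-1,0\}$, and eventually zero. So it equals $(x-\theta)^++(y-\theta)^+$ for some $0\le x\le y$. Its linear pieces give the stated quantities and revenues, and $U(y)=0$ gives $R_1\le y-S$. Total payments therefore exceed the value of the assets sold by $L(x)+L(y)$. Private buyers break even, so this is the government's deficit. \qed

\section{Proof of Lemma \ref{lem:ceiling}}\label{app:ceiling}

A firm can skip a private sale without affecting the rest of its plan, because that sale is either unobserved or last. A firm that sells twice earns $(x-S)+(y-S)$, and would earn at most $y-S$ after skipping. Hence \emph{each of its private sales has expected price at least $x-S$.}

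We now mark one private sale of each such firm, so that buyers make no aggregate loss on the marked sales.
\begin{itemize}
\item If there are no late sellers, mark the second-period sales. These are all the sales in $t=2$, so buyers break even on them.
\item If there are late sellers, any non-recipient can obtain $y-S$ in $t=2$, in expectation. Market sellers have types below $y$, so they all sell twice. Mark their first-period sales, which make up the whole private market in $t=1$ and so break even. For recipients, mark the second-period sales. Buyers make no loss on these because the equilibrium is not cross-subsidized.
\end{itemize}
Let $\pi$ be the expected price of a firm's marked sale. Averaging over firms,
\[
L(x)=\E\big[(x-S-\theta)\mathbf 1_{\{\theta<x\}}\big]\le\E\big[(\pi-\theta)\mathbf 1_{\{\theta<x\}}\big]\le0 .
\]
By Lemma \ref{lem:L}, $x\le\theta_0$.

If $x=\theta_0$, equality holds throughout, so $\pi=x-S$ for almost every firm that sells twice. A recipient's marked sale is in $t=2$ in both cases, which leaves $y-S$ as its payment from the government. Recipients that sell once also receive $y-S$, by Lemma \ref{lem:two}. \qed

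\section{Proof of Theorem \ref{thm:sse}}\label{app:sse}

We use the following fact here and in the next proof.
\begin{quote}
$(*)$ If the firms with a given signal have positive mass and types at least $I$, some of them sell in $t=2$.
\end{quote}
Indeed, otherwise an offer equal to the essential infimum $m$ of their types would attract those below $m+S$ and make a profit.

Lemmas \ref{lem:two} and \ref{lem:ceiling} give $x\le\theta_0<p_g+S\le y$, so some firms sell once. There must be market sellers. If there were none, all types below $y$ would be recipients. Then $y=p_g+S<1$, and the non-recipients $(y,1]$ would violate $(*)$.

The market sellers' first-period price equals their mean type $\bar\theta_m$, and they are exactly the non-recipients below $\bar\theta_m+S$. The same offer to non-recipients in $t=2$ would attract the same firms and break even. So the second-period price for non-recipients is at least $\bar\theta_m$, and all market sellers sell again. As there are no late sellers, that price equals $\bar\theta_m$.

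The firms that sell once are therefore recipients, and $y=p_g+S$. The revenue from two sales is
\[
2\bar\theta_m=(x-S)+p_g .
\]
Since $x-S\le p_0<p_g$, this gives $x-S<\bar\theta_m<p_g$.

We also have $x>\bar\theta_m\ge I$. By $(*)$, the recipients cannot all lie in $(x,y)$, so some sell twice. Their second-period price is $x-S$, and buyers break even, so $\bar\theta_g=x-S<\bar\theta_m$. The mean of all types below $x$ thus exceeds $x-S$. This says $L(x)<0$, so $x<\theta_0$. Finally,
\[
p_g=2\bar\theta_m-x+S<x+S<\theta_0+S=2\theta_0-p_0 . \tag*{\qedsymbol}
\]

\section{Proof of Theorem \ref{thm:dse}}\label{app:dse}

\noindent\textbf{Characterization.} Because there are late sellers, non-recipients are offered $y-S\ge p_g$ in $t=2$. Accepting a private first-period offer $p$ therefore yields the gain
\begin{equation}\label{eq:dev}
(p+S-\theta)+(y-\theta)^+ .
\end{equation}
If $p+S>x$, this exceeds $U(\theta)$ exactly when $\theta<p+S$, so the buyer loses $L(p+S)$. Were $x<\theta_0$, the offer $p_0$ would be a break-even deviation. With Lemma \ref{lem:ceiling}, this gives $x=\theta_0$.

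There are recipients, since otherwise second-period buyers would lose $L(y)>0$. Lemma \ref{lem:ceiling} then gives $y-S=p_g$, and by $(*)$ some recipients lie below $\theta_0$. Market sellers all sell again at $p_g$. The remaining prices follow because two sales earn $p_0+p_g$, and the mean types follow because buyers break even.

\medskip\noindent\textbf{Existence.} Put $y=p_g+S\le1$. Let buyers offer $p_0$ in $t=1$. In $t=2$, let them offer $p_0$ to recipients and $p_g$ to non-recipients. Take $g\in[\theta_0,y)$ and $\alpha\in(0,1]$, to be chosen below. A fraction $\alpha$ of each type in $[0,g]$ accepts the bailout, and all other firms refuse. Firms make every available private sale that yields a positive gain.

These plans are optimal. A type below $y$ gains $(\theta_0-\theta)^++(y-\theta)$ whether it accepts or refuses, and higher types gain from no sale. The types in $(g,y)$ are late sellers.

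Both markets with price $p_0$ buy a constant fraction of each type in $[0,\theta_0]$, so they break even. An offer $p>p_0$ in $t=1$ loses $L(p+S)>0$, by \eqref{eq:dev}. An offer $p>p_0$ to recipients attracts a mean type of at most $\E[\theta\mid\theta\le p+S]<p$.

It remains to treat non-recipients in $t=2$. For $z\ge g$, buying at $z-S$ from those below $z$ earns
\[
\Pi(z)=\alpha\int_0^g(z-S-\theta)\,dF(\theta)-L(z).
\]
Let $g$ be the least number in $[\theta_0,y]$ with $\int_g^y(\theta-p_g)\,dF\ge0$. Then $g\le\max\{\theta_0,p_g\}<y$. The profit $\Pi(y)$ is affine in $\alpha$. It equals $-L(y)<0$ at $\alpha=0$, and equals the last integral at $\alpha=1$. Choose $\alpha\in(0,1]$ so that $\Pi(y)=0$; the offer $p_g$ then breaks even.

If $g>\theta_0$, the integral vanishes and $\alpha=1$. If $g=\theta_0$, then $L(g)=0$. In either case $\Pi(g)=(\alpha-1)L(g)=0$. By Lemma \ref{lem:L}, $\Pi$ is concave on $[g,\infty)$ and strictly concave on $[g,y]$. It vanishes at $g$ and at $y$, so it is negative beyond $y$. Every offer above $p_g$ therefore loses money. \qed

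\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\mu=\min\{\lambda,\hat\lambda\}$ and $w=SF-\mu L$. Then
\[
w'=f\cdot[(1+\mu)S-\mu h]\ \text{ on }(0,1),\qquad w'=-\mu\ \text{ on }(1,\infty).
\]
If $\lambda\ge\hat\lambda$, the bracket vanishes at $\theta_0$, and $y^*=\theta_0$. If $\lambda<\hat\lambda$, it is positive at $\theta_0$, and $y^*=\theta_2^*>\theta_0$. In both cases $w$ rises strictly on $[0,y^*]$, falls strictly on $[y^*,1]$, and is nonincreasing afterwards.

For every real $d$ we have $\lambda d^+\ge\mu d$. Also, $x\le\theta_0\le y^*$ by Lemma \ref{lem:ceiling}. Hence \eqref{eq:W} gives
\[
W-2\E[\theta]\;\le\;w(x)+w(y)\;\le\;w(\theta_0)+w(y^*).
\]
Both inequalities are equalities at $(x,y)=(\theta_0,y^*)$, because the deficit there is $L(y^*)\ge0$ and is zero whenever $\mu\ne\lambda$. These cutoffs are attained as described in (ii), by Section \ref{sec:secret} and Theorem \ref{thm:dse}, and they give $U(1)=0$. The second inequality is strict unless $x=\theta_0$ and $\min\{y,1\}=y^*$, and these two conditions determine $Q$. This proves (i) and (ii).

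An SSE has $x<\theta_0$ by Theorem \ref{thm:sse}, which proves (iii). If recipients are not almost all paid one price, then $x<\theta_0$ by Lemma \ref{lem:ceiling}, which proves (iv). \qed

\section{Proof of Proposition \ref{prop:ex}}\label{app:ex}

Here $p_0=0.25$ and $L(z)=z^2/2-z/4$. Let there be no private offer in $t=1$. In $t=2$, buyers offer $0.30$ to named firms and $0.65$ to all others. Firms act as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Types & $t=1$ & Named & $t=2$\\
\hline
$[0,0.05]$ & bailout at $0.30$ & no & sell at $0.65$\\
$(0.05,0.55]$ & bailout at $0.65$ & yes & sell at $0.30$\\
$(0.55,0.65]$ & bailout at $0.65$ & yes & no sale\\
$(0.65,0.90]$ & no sale & no & sell at $0.65$\\
$(0.90,1]$ & no sale & no & no sale\\
\hline
\end{tabular}
\end{center}
The best revenue is $0.65$ from one sale and $0.95$ from two. So these plans are optimal, with $x=0.55$ and $y=0.90$. We check the three private markets.
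\begin{itemize}
\item In $t=1$, accepting an offer $p$ yields the gain \eqref{eq:dev}. No firm strictly wants an offer $p\le0.30$, and a higher offer loses $L(p+S)>0$.
\item An offer $p\ge0.30$ to named firms attracts a mean type of $(0.05+\min\{p+0.25,\,0.65\})/2$. This equals $p$ at $p=0.30$ and is less than $p$ for higher offers.
\item An offer $p=0.65+\varepsilon$ to the other firms, with $0\le\varepsilon\le0.1$, earns
\[
\int_0^{0.05}(\theta-p)\,d\theta+\int_{0.65}^{0.90+\varepsilon}(\theta-p)\,d\theta=-\frac{\varepsilon}{20}-\frac{\varepsilon^2}{2}.
\]
This is zero at $\varepsilon=0$ and negative otherwise. Still higher offers attract no more firms.
\end{itemize}
So this is an equilibrium.\footnote{It survives discounting. With weight $\delta<1$ on $t=2$, change the government prices to $0.40-0.10\delta$ and $0.40+0.25\delta$. The same plans remain optimal, and the second-period markets are unchanged. A private offer $p$ above the hidden price attracts an initial interval of the types below $p+S$, and loses money because $p>p_0$.} By \eqref{eq:W}, its welfare exceeds that of the cutoffs $(0.5,0.9)$ by
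\[
0.05\,S-\lambda L(0.55)=\frac1{80}-\frac5{13}\cdot\frac{11}{800}=\frac3{416}. \tag*{\qedsymbol}
\]

\end{document}
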